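# When does non-linear shrinkage of a weighted sample covariance preserve the order of the eigenvalues?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the weight distributions for which the asymptotically optimal shrinkage of a weighted sample covariance is monotone for every population spectrum. This holds exactly up to a critical concentration ratio, and populations with two eigenvalues are enough to detect a failure. The critical ratio is infinite for equal weights, and zero when the moments of the weights satisfy $m_1m_3>2m_2^2$. For exponential weights we compute it exactly, and show that it also governs precision shrinkage and the stochastic ordering of the eigenvector overlaps.

## Introduction

Non-linear shrinkage keeps the eigenvectors of a sample covariance and replaces each eigenvalue by the true variance in the corresponding direction. Ledoit and Péché [8] found the high-dimensional limit $h(\lambda)$ of this variance as a function of the sample eigenvalue $\lambda$. Convergence for individual eigenvectors is proved in [4]. General multiplicative noise was treated by Bun, Allez, Bouchaud and Potters [2], and within free probability by Février, Nica and Szpojankowski [6]. For weighted sample covariances, Oriol [10] obtained the covariance and precision formulas and the eigenvector overlap, with particular attention to the exponentially weighted moving average (EWMA).

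Much of statistical practice assumes that $h$ is increasing. PCA keeps the directions with the largest sample eigenvalues. Stein [13] forced his shrunk eigenvalues to be ordered, and Sheena and Takemura [12] showed that, for Wishart matrices under Stein's loss, invariant estimators that break the order are inadmissible. Ledoit and Wolf [9] found isotonic regression unnecessary in practice for their unweighted estimator. It is applied beyond the Wishart model, to EWMA covariances by Tan and Zohren [14] and to variance components by Xie and Johnstone [15].

The formulas of [2, 6, 10] give $h$ through an implicit equation and do not decide whether it is monotone. We know of no earlier result on this point for unequal weights. We therefore ask: **for which weights are the sample eigenvectors ranked in the order of their true variances, whatever the population spectrum?**

We give a necessary and sufficient condition that involves only the weight distribution and the concentration ratio $c$. We then solve it for the $\alpha$-exponential weights of [10], where there is a sharp transition. The order is always preserved if $\alpha c\le5.428\ldots$, and no larger constant works for all $\alpha$.

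## 1. Notation, hypotheses and definitions

We keep the notation of [10]. The weighted sample covariance of $N$ observations in dimension $n$ is
$$B_n=\tfrac1N\,T_n^{1/2}Z_nW_nZ_n^*T_n^{1/2}.$$
Its eigenpairs are $(\lambda_i,u_i)$, and those of the population covariance $T_n$ are $(\tau_j,v_j)$.

**Assumption 1.**

- The $n\times N$ matrix $Z_n$ has independent centered entries with unit variance and uniformly bounded twelfth moments, and $n/N\to c\in(0,\infty)$.
- $T_n$ is Hermitian, $W_n$ is diagonal, and $Z_n,T_n,W_n$ are independent.
- The eigenvalues of $T_n$ and $W_n$ stay in a fixed compact subset of $(0,\infty)$. Their empirical distributions converge almost surely to $H$ and $D$.

We write $d_1,d_2$ for the extreme points of the support of $D$, and $m_j=\int\delta^jdD(\delta)$.

**Theorem 1.1** (from [10], Theorems 2.1, 2.3, 3.1 and 5.1). *The spectral distribution of $B_n$ converges almost surely to a law $F$. For $\lambda>0$, the equation*
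$$X=-\int\frac{\delta\,dD(\delta)}{\lambda-\delta c\int\frac{\tau}{\tau X+1}dH(\tau)}\tag{1}$$
*has at most one solution $\check X(\lambda)$ in $\mathbb C_+$. Let $\mathcal B$ be the set where it has one. Then $F$ has mass $(1-1/c)_+$ at $0$, and a density on $(0,\infty)$ that is positive exactly on $\mathcal B$. Define probability measures by*
$$d\nu_\lambda(\tau)\propto\frac{\tau\,dH(\tau)}{|\tau\check X(\lambda)+1|^2}\quad(\lambda\in\mathcal B),\qquad d\nu_0(\tau)\propto\frac{dH(\tau)}{\tau+s_0}\quad(c>1),$$
*where $s_0>0$ solves $c\int\frac\tau{\tau+s_0}dH=1$. If $c\ne1$, then almost surely*
$$\frac1n\sum_{i,j}|u_i^*v_j|^2\,\delta_{(\lambda_i,\tau_j)}\Longrightarrow dF(\lambda)\,d\nu_\lambda(\tau).$$

Let $\mathcal B_0=\mathcal B\cup\{0\}$ if $c>1$, and $\mathcal B_0=\mathcal B$ otherwise. The optimal covariance and precision shrinkage functions ([10], Theorems 2.4 and 2.5) are
$$h(\lambda)=\int\tau\,d\nu_\lambda(\tau),\qquad t(\lambda)=\int\tau^{-1}d\nu_\lambda(\tau),\qquad\lambda\in\mathcal B_0.$$
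We use the same definitions when $c=1$.

**Definition 1** (Order-preserving weights). The pair $(D,c)$ is *order-preserving* if $h$ is nondecreasing on $\mathcal B_0$ for every $H$.

## 2. Order-preserving weights, critical ratio and isotonic regression

### 2.1. Characterization

The following quantities do not involve $H$.

**Notation 1.** For $y\in\mathbb C_+$, set
$$\psi(y)=\int\frac{\delta\,dD}{y-\delta},\qquad Q_1(y)=\int\frac{\delta\,dD}{|y-\delta|^2},\qquad Q(y)=\int\frac{\delta^2\,dD}{|y-\delta|^2},$$
and $\Omega_c=\{y\in\mathbb C_+:Q(y)<c,\ \psi'(y)\ne0\}$. For $y\in\Omega_c$, set
$$p=\psi(y),\quad g=yp,\quad L=\frac{\Im g}{\Im p}=\frac Q{Q_1},\quad w=\frac{\bar g}{|g|}=e^{i\theta},\quad\beta=\frac1L\frac{dg}{dp}=\frac1L\Big(y+\frac{p}{\psi'(y)}\Big),$$
where $\theta\in(0,\pi)$. Finally, set
$$\kappa_0=1-\Re\beta,\qquad\kappa_1=\Re[(\beta-1)w],\qquad\kappa_2=1-\Re[\beta w^2],$$
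$$a(s)=\kappa_0+\kappa_1s,\qquad b(s)=\kappa_1+\kappa_2s,\qquad\hat h=\frac{\Im[pw]}{\Im p},\qquad\hat k=\frac{\Im p}{\Im[(p+c)\bar w]}.$$

**Theorem 2.1** (Characterization). *The following are equivalent.*

1. *$(D,c)$ is order-preserving.*
2. *$h$ is nondecreasing for every $H$ with two atoms.*
3. *$a(\hat k)\ge0$ and $b(\hat h)\ge0$ on $\Omega_c$.*

*There is a critical ratio $c^*(D)\in[0,\infty]$ such that they hold exactly when $c\le c^*(D)$. Moreover, $t$ is nonincreasing on $\mathcal B_0$ for every $H$ if and only if $c\le c^*(D)$ and $b(\hat k)\ge0$ on $\Omega_c$.*

The results of Sections 2 and 3 are proved in Appendix 8.

### 2.2. Bounds on the critical ratio

One might expect the order to be preserved once $c$ is small enough. This depends on three moments of the weights.

**Theorem 2.2.** *If $m_1m_3<2m_2^2$, then $c^*(D)>0$. If $m_1m_3>2m_2^2$, then $c^*(D)=0$. In all cases,*
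$$c^*(D)\le\inf_{d_1<x<d_2}\int\frac{\delta^2\,dD(\delta)}{(x-\delta)^2}.$$
*In particular, $c^*(D)$ is finite whenever the support of $D$ is disconnected.*

**Example 1.** The five-atom weight distribution in the experiments of [10] has $m_1m_3/m_2^2\approx3.0$. It is not order-preserving at any concentration ratio.

### 2.3. Cost of imposing the order

The limiting loss of optimal shrinkage is $\mathcal L=\int\tau^2dH-\int h^2dF$.

**Corollary 1.** *Let $c\ne1$, and let $\mathcal M$ be the cone of nondecreasing functions. Almost surely,*
$$\min_{f\in\mathcal M}\tfrac1n\|f(B_n)-T_n\|_F^2\longrightarrow\mathcal L+\operatorname{dist}^2_{L^2(F)}(h,\mathcal M).$$
*The last term vanishes for every $H$ if and only if $c\le c^*(D)$.*

The minimizing $f$ may depend on the data and on $T_n$. Above the critical ratio, there is therefore a population for which no order-preserving shrinkage is asymptotically optimal.

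## 3. Stochastic ordering of the eigenvector overlap

A stronger property is that the whole overlap law moves upward with $\lambda$.

**Definition 2.** The overlaps are *ordered* if $\lambda\mapsto\nu_\lambda((s,\infty))$ is nondecreasing on $\mathcal B_0$ for every $s$.

In that case $\int f\,d\nu_\lambda$ is monotone in $\lambda$ for every monotone $f$. This covers both $h$ and $t$.

**Theorem 3.1.** *Suppose that at every point of $\Omega_c$,*
$$\kappa_1\ge0,\qquad\kappa_2\ge0,\qquad a(\hat k)\ge0,\qquad\text{and either }\kappa_0\ge0\text{ or }\hat h\le1.\tag{2}$$
*Then the overlaps are ordered for every $H$. Condition (2) holds for all $c$ when $D$ is a point mass or a Marchenko–Pastur law with ratio in $(0,1)$.*

In particular the Ledoit–Péché shrinkage function is always nondecreasing, including across gaps of the spectrum. Any inversion is caused by the weights.

## 4. Critical ratio for the exponential weight distribution

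The $\alpha$-exponential law $D_\alpha$ is the limit of weights proportional to $e^{-\alpha i/N}$. It has density $1/(\alpha\delta)$ on an interval with $d_2/d_1=e^\alpha$. For $x>0$, define
$$U(x)=x(\cosh x+2)-3\sinh x,\qquad R(x)=\frac{3U'(x)}{U(x)}-x.$$

**Theorem 4.1** (Exact transition). *For $\alpha>0$, the equation*
$$\sinh x-x+\coth(\alpha/2)(\cosh x-1)=R(x)\tag{3}$$
*has a unique positive root $x_\alpha$, and*
$$c^*(D_\alpha)=\frac{R(x_\alpha)}\alpha.$$

- *If $c\le c^*(D_\alpha)$, the overlaps are ordered for every $H$. Hence $h$ is nondecreasing and $t$ is nonincreasing.*
- *If $c>c^*(D_\alpha)$, then for some $H$ with two atoms, $h$ strictly decreases and $t$ strictly increases on an interval of $\mathcal B$.*

*As $\alpha\to0$, $c^*(D_\alpha)\sim15^{2/3}\alpha^{-4/3}$. The product $\alpha c^*(D_\alpha)$ decreases in $\alpha$, with limit*
$$e^{x_\infty}-1-x_\infty=5.428\ldots,$$
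*where $x_\infty=2.149\ldots$ is the positive root of $(3-x)e^x=3+2x$.*

Appendix 9 contains the proof. Solving (3) gives the following approximate values.

| $\alpha$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| $c^*(D_\alpha)$ | 6.55 | 2.885 | 1.089 | 0.543 |

The product $\alpha c$ is the dimension times the decay rate per observation. A half-life of at least $0.128\,n$ observations therefore keeps the limiting order, for any window length. For a long window and a decay factor $0.94$, the threshold corresponds to $n\approx88$. Above it, the leading sample eigenvectors need not be those that explain the most population variance.

## 5. Conclusion

Monotonicity of optimal shrinkage depends on the weights, and it is decided by two inequalities on their transform $\psi$. For EWMA weights, one explicit threshold tells when isotonic regression is asymptotically free of cost and when PCA ranks its components correctly.

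The threshold is a worst case over $H$. We have not determined the largest cost of imposing the order above it. Our statements concern the limiting spectrum and do not cover finitely many outliers.

## 6. Appendix: Derivative of the overlap law

If $H$ is a point mass, $\nu_\lambda$ is constant. In the proofs, $H$ is any other probability measure on $(0,\infty)$, possibly with non-compact support. We put $\mu=cH$ and $\psi_\mu(w)=\int\frac\tau{w-\tau}d\mu$.

We use the Nevanlinna representation [5]. An analytic map from $\mathbb C_+$ to its closure has the form
$$A+Bz+\int\Big(\frac1{s-z}-\frac s{1+s^2}\Big)d\sigma(s),\qquad A\in\mathbb R,\ B\ge0,\ \sigma\ge0,$$
and $\sigma$ vanishes on every open interval across which the map extends analytically with real values.

### 6.1. The fixed point

With $w=-1/X$, equation (1) says that $w$ is a fixed point of
$$\Phi_\lambda(w)=\Big(\int\frac{\delta\,dD(\delta)}{\lambda-\delta w\psi_\mu(w)}\Big)^{-1}.$$
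This map sends $\mathbb C_+$ to itself. It is not the identity, since $\Phi_\lambda(i0^+)=\lambda/m_1$. By the Schwarz lemma, a fixed point is unique and $\Phi_\lambda'\ne1$ there. So $\mathcal B$ is open and $w(\lambda)$ is analytic. By Hurwitz's theorem, the fixed point persists and moves continuously under locally uniform perturbations of $\psi_\mu$.

Put $p=\psi_\mu(w)$ and $y=\lambda/(wp)\in\mathbb C_+$. The fixed point equation becomes a form of the coupled system of [3]:
$$p=\psi_\mu(w)=\psi(y),\qquad\lambda=wyp=wg.\tag{4}$$
With $I_j=\int\tau^j|\tau-w|^{-2}d\mu$, we have $h=I_2/I_1$, $t=I_0/I_1$, and
$$p=\bar wI_1-I_2=\bar yQ_1-Q,\qquad p+c=|w|^2I_0-wI_1.\tag{5}$$
Taking imaginary parts in $pw=\lambda/y$ and $py=\lambda/w$ gives
$$\lambda=L|w|^2I_1,\qquad I_2Q=|p|^2.\tag{6}$$
By Cauchy–Schwarz, $|p|^2\le Q$ and $|p|^2<cI_2$. Hence $I_2\le1$ and $Q<c$.

The function $y(\lambda)$ is not constant on any interval, since (4) would then make $\psi_\mu$ constant. Thus $y(\lambda)\in\Omega_c$ outside a discrete subset of $\mathcal B$. We call such $\lambda$ *regular*.

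Dilating $H$ dilates $\lambda$ and $w$ and leaves $y,p$ unchanged. At a given regular point we may therefore assume $|w|=1$. Then $w$ is as in Notation 1, and (5) gives $h=\hat h$ and $t=1/\hat k$.

Conversely, take any $y\in\Omega_c$, with $w$ as in Notation 1 and $\lambda=|g|$. Define real numbers $I_0,I_1,I_2$ by (5). Then (6) still holds, so $I_1,I_2>0$ and
$$I_0I_2-I_1^2=cI_2-|p|^2=I_2(c-Q)>0.$$
Hence $0<\hat k<\hat h$. Only $I_0$ depends on $c$, so $\hat k$ decreases continuously in $c$.

### 6.2. Parametrization of the populations

For a probability measure $\nu$ on $(0,\infty)$, let
$$\xi(z)=z+\Big(\int\frac{d\nu}{\tau-z}\Big)^{-1}=\frac{\int\tau(\tau-z)^{-1}d\nu}{\int(\tau-z)^{-1}d\nu}.$$

**Lemma 1.** *At a regular point with $|w|=1$, the function $\xi$ of $\nu_\lambda$ satisfies*
$$\xi(z)=\hat k+(\hat h-\hat k)\int\frac z{z-s}\,d\rho(s)\tag{7}$$
*for a probability measure $\rho$ on $(0,\infty)$. Conversely, every $y\in\Omega_c$ and every $\rho$ with $m$ atoms arise together from some $H$ with $m+1$ atoms.*

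*Proof.* Jensen's inequality gives $\Im\xi\le0$ on $\mathbb C_+$. On $(-\infty,0)$ the function $\xi$ is real and analytic, with limits $\hat h$ at $-\infty$ and $\hat k$ at $0$. The Nevanlinna representation gives $\xi(z)=\hat h+\int(z-s)^{-1}d\sigma$, with $\sigma$ carried by $(0,\infty)$ and $\int s^{-1}d\sigma=\hat h-\hat k$. Take $d\rho=d\sigma/(s(\hat h-\hat k))$.

Conversely, define $\xi$ by (7). The rational function $1/(\xi(z)-z)$ maps $\mathbb C_+$ to itself, is finite and positive on $(-\infty,0]$, and is equivalent to $-1/z$ at infinity. It is therefore the Stieltjes transform of a probability measure $\nu$ with $m+1$ positive atoms. The values of $\xi$ at $\infty$ and $0$ give $\int\tau d\nu=\hat h$ and $\int\tau^{-1}d\nu=1/\hat k$.

The measure $d\mu=I_1\tau^{-1}|\tau-w|^2d\nu$ then has the prescribed $I_0,I_1,I_2$. By (5), it has mass $c$ and $\psi_\mu(w)=p$. So (4) holds at $\lambda=|g|$. ∎

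### 6.3. The derivative formulas

Define the affine function $V(s)=\beta(1-sw)-(1-s\bar w)$. For real $s$ we have $a(s)=-\Re V(s)$ and $b(s)=\Re[wV(s)]$. Using $w^2=2w\cos\theta-1$, we obtain, for all complex $s$,
$$\sin\theta\;V(s)=-i\,(b(s)+\bar w\,a(s)),\qquad\kappa_0+2\kappa_1\cos\theta+\kappa_2=2\sin^2\theta.\tag{8}$$

From now on $\xi$ means $\xi(w)$. Put
$$J_j=\int\frac{s^j\,d\rho}{|w-s|^2},\qquad J=J_0J_2-J_1^2\ge0,\qquad\omega=\int\frac{w\,d\rho}{w-s}=J_0-wJ_1,$$
so that $\xi=(1-\omega)\hat k+\omega\hat h$.

**Lemma 2.** *At a regular point with $|w|=1$, we have $V(\xi)\ne0$ and*
$$S(\tau):=\partial_\lambda\log\frac{d\nu_\lambda}{dH}(\tau)=\frac2\lambda\,\Re\frac{\xi-\tau}{V(\xi)(\tau-w)}.\tag{9}$$
*Moreover,*
$$h'=\frac{2(\hat h-\hat k)}{\lambda|V(\xi)|^2}\Big[|1-\omega|^2a(\hat k)+J_1b(\hat h)+J\,a(\hat h)\Big],\tag{10}$$
$$-t'=\frac{2(\hat h-\hat k)}{\lambda\hat k|V(\xi)|^2}\Big[|\omega|^2b(\hat h)+J_1a(\hat k)+J\,b(\hat k)\Big].\tag{11}$$

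*Proof.* We have
$$\psi_\mu'(w)=-I_1\int\frac{\tau-\bar w}{\tau-w}d\nu_\lambda=-I_1\frac{\xi-\bar w}{\xi-w},$$
and (6) gives $(I_1/g)\,dg/dp=\beta w$. The logarithmic derivative of $\lambda=wg$ is therefore
$$\frac1\lambda=w'\Big(\bar w-\beta w\frac{\xi-\bar w}{\xi-w}\Big)=\frac{w'\,V(\xi)}{\xi-w}.$$
In particular $V(\xi)\neq0$. Since $d\nu_\lambda\propto\tau|\tau-w|^{-2}dH$, we have
$$S(\tau)=2\Re\Big[\frac{w'}{\tau-w}-\frac{w'}{\xi-w}\Big],$$
which is (9). Integrating $\tau S$ and $S/\tau$ against $\nu_\lambda$ gives
$$h'=\frac2\lambda\Re\frac{\xi-\hat h}{V(\xi)},\qquad t'=-\frac2{\lambda\hat k}\Re\frac{\xi-\hat k}{wV(\xi)}.$$
Now $V(\xi)=(1-\omega)V(\hat k)+\omega V(\hat h)$. Also $1-\omega=J_2-\bar wJ_1$ and $J_0-2J_1\cos\theta+J_2=1$, whence $\omega\,\overline{(\omega-1)}=wJ_1-J$. Substitution gives (10) and (11). ∎

The sign of the third term in (10) is forced by the other two.

**Lemma 3.** *At a point of $\Omega_c$, if $a(\hat k)\ge0$ and $b(\hat h)\ge0$, then $a(\hat h)\ge0$.*

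*Proof.* Let $\zeta=p/(y\psi'(y))$. From (5) and (6),
$$1-\hat hw=\frac{pL}g,\qquad\hat h=\frac{|p|}{|y|Q_1},\qquad V(\hat h)=\zeta+\hat h\bar w.\tag{12}$$
Differentiating under the integral gives $|\psi'|\le Q_1$ and $|(y\psi)'|\le Q$. In terms of $\zeta$, these bounds read
$$|\zeta|\ge\hat h,\qquad\hat h\,|1+\zeta|\le|1-\hat hw|\,|\zeta|.$$
Put $A=-a(\hat h)$, $B=b(\hat h)$ and $\gamma=1-2\hat h\cos\theta$. By (8) and (12), $|\zeta|^2-\hat h^2$ equals
$$E(A,B)=\frac{A^2+B^2-2AB\cos\theta}{\sin^2\theta}-2\hat hB.$$
Since $1+2\Re\zeta=2A+\gamma$, the two bounds become $E\ge0$ and $\gamma E\ge2\hat h^2A$.

Suppose $A>0$. Then $\gamma>0$. Since $a$ is affine and $a(\hat k)\ge0>a(\hat h)$, we have $\kappa_0>0$. By (8),
$$0<|1-\hat hw|^2\kappa_0=2\hat h^2\sin^2\theta-\gamma A-\hat hB.$$
So $(A,B)$ lies in the triangle with vertices $(0,0)$, $(0,2\hat h\sin^2\theta)$ and $(2\hat h^2\sin^2\theta/\gamma,0)$, and is not a vertex. The strictly convex function $\gamma E-2\hat h^2A$ vanishes at all three vertices. It is thus negative at $(A,B)$, a contradiction. ∎

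## 7. Appendix: Gaps of the spectrum and null space

Lemma 2 is local. To compare different components of $\mathcal B$, we fill the gaps by perturbing $H$. We first rule out gaps created by the weights.

**Lemma 4.** *If $b(\hat h)\ge0$ on $\Omega_c$, then $Q(x)\ge c$ for all $x\in(d_1,d_2)$.*

*Proof.* We may assume $d_1<d_2$, so that $|\psi'|<Q_1$ on $\mathbb C_+$. By (12),
$$b(\hat h)=\hat h\Big(1+\Re\frac{|y|^2Q_1}{y^2\psi'(y)}\Big).$$
Hence $y^2\psi'(y)$ is never a negative real number when $Q(y)<c$.

By (5), $y(Q+\psi(y))=|y|^2Q_1$ is real. Differentiating its imaginary part in polar coordinates $y=re^{i\varphi}$ gives
$$\Im y\cdot r\partial_rQ=-\Im[y^2\psi'],\qquad\Im y\cdot\partial_\varphi Q=-r^2Q_1-\Re[y^2\psi'].$$
At a point where $Q<c$, $\partial_rQ=0$ and $r\ge d_1$, we thus have $y^2\psi'\ge0$ and
$$\partial_\varphi\log Q\le-\frac{d_1}{d_2\varphi}.\tag{13}$$

Suppose $Q(x_0)<c$ with $x_0\in(d_1,d_2)$. For $D$-almost every $x$ we have $\liminf_{\varepsilon\to0}D([x-\varepsilon,x+\varepsilon])/\varepsilon>0$, and hence $Q(x)=\infty$. Choose such points $r_-<x_0<r_+$, and let
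$$m(\varphi)=\min_{r_-\le r\le r_+}Q(re^{i\varphi}).$$
As $\varphi\downarrow0$, $Q(re^{i\varphi})$ increases to $Q(r)$. So $m(\varphi)\le Q(x_0)<c$, and for small $\varphi$ the minimum is attained in the interior. Then (13) bounds the upper right derivative of the continuous function $\log m$. Integrating gives $m(\varphi)\to\infty$ as $\varphi\downarrow0$, a contradiction. ∎

**Lemma 5.** *Suppose $Q\ge c$ on $(d_1,d_2)$, and $dH\ge\varepsilon(1+\tau)^{-2}d\tau$ on $(0,\infty)$ for some $\varepsilon>0$. If $\lambda\in\mathcal B$, then $[\lambda,\infty)\subset\mathcal B$.*

*Proof.* Otherwise there are $\lambda_j\in\mathcal B$ increasing to a finite $\lambda_0\notin\mathcal B$, with $\lambda_0>\lambda$. Pass to a subsequence along which $w(\lambda_j)$ converges to $w_0$ in the Riemann sphere. We use (6), $L\in[d_1,d_2]$ and $I_2\le1$.

- $w_0\notin\mathbb C_+$, since $\lambda_0\notin\mathcal B$.
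- $w_0\notin(0,\infty)$, by Fatou's lemma applied to $I_2$.
- $w_0\ne\infty$, by Fatou's lemma applied to $|w|^2I_1$, since $H$ has infinite mean.
- $w_0\ne0$, since splitting the integral at $\tau=|w|/2$ gives $|w|^2I_1\le2(1+c)|w|$.

So $w_0<0$. Then $p_0=\psi_\mu(w_0)<0$, and $y(\lambda_j)\to y_0=\lambda_0/(w_0p_0)>0$. By (6), Fatou's lemma and Cauchy–Schwarz,
$$Q(y_0)\le p_0^2/I_2(w_0)<c.$$
Thus $y_0\notin(d_1,d_2)$. The bound $Q(y(\lambda_j))<c$ gives uniform integrability, so $\psi(y_0)=p_0<0$. Therefore $y_0\le d_1$.

For real $w\le w_0$ we have $w\psi_\mu(w)\ge w_0p_0\ge\lambda_0/d_1$. The denominators in $\Phi_\lambda$ are then at most $\lambda-\lambda_0<0$. So $\Phi_\lambda$ is real and analytic across $(-\infty,w_0]$, and
$$0>\frac1{\Phi_\lambda(w_0)}>\int\frac{\delta\,dD}{\lambda_0-\delta w_0p_0}=\frac1{w_0}.$$
Hence $\Phi_\lambda(w_0)<w_0$. Let $w=w(\lambda)$. We compute the second divided difference $\Phi_\lambda[w_0,w,\bar w]$ from the fixed point equation and from the Nevanlinna representation:
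$$0>\frac{\Phi_\lambda(w_0)-w_0}{|w-w_0|^2}=\int_{s>w_0}\frac{d\sigma(s)}{(s-w_0)|s-w|^2}\ge0.$$
This is a contradiction. ∎

The next proof uses the classical sign-change argument [7]: a signed measure of total mass zero whose density changes sign once, from negative to positive, has nonnegative upper tails.

**Lemma 6.** *If $c>1$, then $\nu_0$ is stochastically smaller than $\nu_\lambda$ for every $\lambda\in\mathcal B$ and every $D$.*

*Proof.* Let $B=\int(\tau+s_0)^{-1}d\mu$ and
$$e(\tau)=\frac\tau{|\tau-w|^2}-\frac1{\tau+s_0}.$$
This has the sign of $(s_0+2\Re w)\tau-|w|^2$. So either $e\le0$, or $e$ has the sign of $\tau-\tau_0$ for some $\tau_0>0$. In the second case,
$$\tau_0\int e\,d\mu\le\int\tau e\,d\mu=I_2-1\le0.$$
In both cases $I_1\le B$. The density of $\nu_\lambda-\nu_0$ has the sign of $B\tau(\tau+s_0)-I_1|\tau-w|^2$. This polynomial is convex and negative at $0$, which proves the claim. ∎

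**Lemma 7.** *Suppose $b(\hat h)\ge0$ on $\Omega_c$. Let $f$ be nondecreasing with $f(\tau)=O(\tau+1/\tau)$. If $\partial_\lambda\int f\,d\nu_\lambda\ge0$ at every regular point for every $H$, then $\int f\,d\nu_\lambda$ is nondecreasing on $\mathcal B_0$ for every $H$.*

*Proof.* Take $\lambda_1<\lambda_2$ in $\mathcal B$ and let $dH_\varepsilon=(1-\varepsilon)dH+\varepsilon(1+\tau)^{-2}d\tau$. For small $\varepsilon$, the fixed points at $\lambda_1,\lambda_2$ persist. By Lemmas 4 and 5, the set $\mathcal B$ of $H_\varepsilon$ contains $[\lambda_1,\lambda_2]$, so the required inequality holds for $H_\varepsilon$.

Let $\varepsilon\to0$. The fixed points converge and $\tau f(\tau)/|\tau-w|^2$ stays bounded, so the inequality passes to the limit. Lemma 6 handles the point $0$. ∎

## 8. Appendix: Proofs for Sections 2 and 3

### 8.1. Proof of Theorem 2.1

Statement 1 implies statement 2.

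Assume statement 2 and fix $y\in\Omega_c$. Apply Lemma 1 with $\rho$ the point mass at $s>0$. The bracket in (10) equals
$$\frac{s^2a(\hat k)+s\,b(\hat h)}{|w-s|^2}.\tag{14}$$
It must be nonnegative for every $s>0$, which gives statement 3.

Assume statement 3. Lemma 3 and (10) give $h'\ge0$ at regular points, and Lemma 7 gives statement 1.

In that case $a\ge0$ on $[\hat k,\hat h]$. Decreasing $c$ shrinks $\Omega_c$ and moves $\hat k$ within this interval, so statement 3 holds for all smaller ratios. It also passes to increasing limits in $c$, by continuity of $\hat k$. This proves the existence of $c^*(D)$.

If statement 3 holds and $b(\hat k)\ge0$, then (11) and Lemma 7 with $f=-1/\tau$ show that $t$ is nonincreasing.

Conversely, suppose $t$ is always nonincreasing. When $H$ has two atoms, $t$ is a decreasing affine function of $h$, so statement 2 holds. Next let $\rho$ have mass $q$ at $s$ and $1-q$ at $1/s$. As $s\to0$, the bracket in (11) tends to $q^2b(\hat h)+q(1-q)b(\hat k)$. Dividing by $q$ and letting $q\to0$ gives $b(\hat k)\ge0$. ∎

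### 8.2. Proof of Theorem 2.2

The upper bound is Lemma 4. For a point mass, $\beta=1$ and statement 3 is immediate, so assume that $D$ is not a point mass.

Near $y=\infty$, $p$ is a local coordinate. Inverting $p=\sum_{j\ge1}m_jy^{-j}$ gives
$$g=g_0+g_1p+g_2p^2+\cdots,\qquad g_0=m_1,\quad g_1=\frac{m_2}{m_1},\quad g_2=\frac{m_1m_3-m_2^2}{m_1^3}>0.$$
Put $\eta=-\Im p$. We have $g'(p)-L=(p-\bar p)\,g[p,p,\bar p]$ and $\sin\theta=L\eta/|g|$. Hence
$$\kappa_0=\frac{2\eta^2}L\,g[p,p,\bar p,\bar p],\qquad\kappa_1+\kappa_0\cos\theta=\frac{2\eta^2}{|g|}\,\Re\,g[p,p,\bar p].\tag{15}$$
By (8) and (15), each $\kappa_j/\eta^2$ is bounded near $p=0$. As $p\to0$ and $s\to1$,
$$\frac{a(s)}{2\eta^2}\to\frac{g_2}{g_0}>0,\qquad\frac{b(s)}{2\eta^2}\to\frac{g_1^2-g_0g_2}{g_0^2}=\frac{2m_2^2-m_1m_3}{m_1^4}.$$
Also $w\to1$ and $I_1\to g_0/g_1$, while (5) gives $\hat h=\bar w-p/I_1$ and $1/\hat k=w+(p+c)/I_1$.

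Every $\Omega_c$ contains all sufficiently large $y\in\mathbb C_+$. If $m_1m_3>2m_2^2$, then $b(\hat h)<0$ at such points, so $c^*(D)=0$.

Since $Q(y)\ge d_1^2/(|y|+d_2)^2$, we have $p\to0$ and $\hat h,\hat k\to1$ uniformly on $\Omega_c$ as $c\to0$. If $m_1m_3<2m_2^2$, statement 3 therefore holds for small $c$. ∎

### 8.3. Proof of Corollary 1

Let $F_n$ be the spectral distribution function of $B_n$, and $\Delta_n(x)=\frac1n\sum_{\lambda_i\le x}u_i^*T_nu_i$. The loss of $f(B_n)$ is
$$\int f^2dF_n-2\int f\,d\Delta_n+\tfrac1n\operatorname{tr}T_n^2.$$
Let $K_n$ be the piecewise linear function on $[0,1]$ through the points $(F_n(x),\Delta_n(x))$, and let $\underline K_n$ be its greatest convex minorant. The isotonic least squares solution is the slope of $\underline K_n$ [1]. So the minimal loss is $\frac1n\operatorname{tr}T_n^2-\int_0^1(\underline K_n')^2$.

The $K_n$ are uniformly Lipschitz and are linear on $[0,(1-N/n)_+]$. By Theorem 1.1 they converge uniformly to $K(u)=\int_0^uh(F^{-1}(v))dv$. Their convex minorants converge uniformly too, so the slopes converge boundedly almost everywhere.

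The limiting loss is $\int\tau^2dH-\|\Pi h\|^2$, where $\Pi$ is the projection on $\mathcal M$ in $L^2(F)$. The formula follows from $\|h\|^2=\|\Pi h\|^2+\|h-\Pi h\|^2$. If $c\le c^*(D)$, then $\Pi h=h$. If $c>c^*(D)$, then by (14) some $H$ makes $h$ strictly decreasing on an interval of positive $F$-measure. ∎

### 8.4. Proof of Theorem 3.1

Insert $\xi=\hat k+(\hat h-\hat k)(J_0-wJ_1)$ in (8). This gives
$$-\Re V(\xi)=a(\hat k)+(\hat h-\hat k)(\kappa_1J_0+\kappa_2J_1),$$
$$\Re[w\bar\xi V(\xi)]=\kappa_2|\xi|^2+\kappa_1\hat k+(\hat h-\hat k)(\kappa_1J_0+\kappa_0J_1).$$
The first expression is nonnegative by (2). So is the second if $\kappa_0\ge0$.

Otherwise $\hat k<\hat h\le1$ and $\kappa_0\ge-\kappa_1\hat k$. For $s>0$,
$$\hat ks-1\le\frac{\hat k^2(s-1)^2}{4(1-\hat k)}\le\frac{\hat k^2|s-w|^2}{4(1-\hat k)}.$$
Hence $(\hat h-\hat k)(\hat kJ_1-J_0)\le\hat k^2/4$, and the second expression is at least $\kappa_1(\hat k-\hat k^2/4)\ge0$.

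By (9), these two inequalities say that $S(\infty)\ge0$ and $S(0)\le0$. Thus $|\tau-w|^2S(\tau)$ is a convex polynomial of degree at most two, nonpositive at $0$. Since $\int S\,d\nu_\lambda=0$, the sign-change argument gives $\partial_\lambda\nu_\lambda((s,\infty))\ge0$. Condition (2) implies $b(\hat h)\ge0$, so Lemma 7 shows that the overlaps are ordered.

For the Marchenko–Pastur law of ratio $\varrho$ we have $g=(1+p)(1+\varrho p)$, and $\varrho=0$ gives equal weights. Equations (15) and (8) yield
$$\kappa_0=0,\qquad\kappa_1=\frac{2\varrho\eta^2}{|g|},\qquad\kappa_2=\frac{2\eta^2}{|g|^2}\big(|1+\varrho p|^2+\varrho^2|1+p|^2\big).$$
So (2) holds for every $c$. ∎

## 9. Appendix: Proof of Theorem 4.1

We verify (2) up to the stated threshold, and show that $a(\hat k)\ge0$ fails beyond it.

### 9.1. Coordinates

Let $\chi(z)=\coth(z/2)$, $K=\chi(\alpha)>1$ and $C=\alpha c$. Rescaling the weights only rescales $\lambda$, so we take $[d_1,d_2]=[K-1,K+1]$. Then
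$$P:=\alpha p=\log\frac{y-K+1}{y-K-1},\qquad y=K+\chi(P),$$
and $P=x-i\eta$ ranges over the strip $0<\eta<\pi$. Put
$$G(z)=z(K+\chi(z)),\qquad\Gamma(z)=(z+C)G(z),$$
so that $G(P)=\alpha g$ and $\beta=G'(P)/L$. From $\chi(P)=(\sinh x+i\sin\eta)/(\cosh x-\cos\eta)$ we get
$$L=K+\frac{\sinh x-x\sin\eta/\eta}{\cosh x-\cos\eta},$$
$$M(P):=\alpha Q(y)=\frac\eta{\sin\eta}\big[\sinh x+K(\cosh x-\cos\eta)\big]-x.\tag{16}$$
The domain $\Omega_c$ is $\{M<C\}$. On the real axis, $M$ extends continuously to the left side of (3).

For $f$ analytic with $f(\bar z)=\overline{f(z)}$, write
$$\mathcal Df=f[P,P,\bar P,\bar P]=\frac{f[P,\bar P]-\Re f'(P)}{2\eta^2}=-\frac1{2\eta}\,\partial_\eta f[P,\bar P].$$
This tends to $f'''(x)/6$ as $\eta\to0$. The definitions give
$$L\kappa_0=-\eta\,\partial_\eta L,\qquad L|G|\kappa_1=\Re[(G'-L)\bar G],\qquad L\kappa_2=-2\eta^2|G|^2\,\mathcal D(1/G).\tag{17}$$
Finally, $a(\hat k)=-\Re[(\beta-1)(1-\hat kw)]$ and $1-\hat kw=(p+c)/I_0$. Hence
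$$\alpha I_0L\,a(\hat k)=-\Re[(P+C)(G'-L)]=2\eta^2\,\mathcal D\Gamma.\tag{18}$$

### 9.2. Inequalities valid on the whole strip

**Lemma 8.** *If $x\ge0$, then $\hat h\le1$. If $x\le0$, then $\kappa_0\ge0$.*

*Proof.* The first claim follows from $\Re p=I_1(\cos\theta-\hat h)$.

For the second, let $j=(1-\eta\cot\eta)/\eta^2$, which is at least $1/3$. Differentiation gives
$$\partial_\eta L=\frac{x\sin\eta}{(\cosh x-\cos\eta)^2}\left[\Big(j(\cosh x-1)-\frac{\sinh x}x+1\Big)+\frac{1-\cos\eta+\eta\tan(\eta/2)-\eta^2}{\eta^2}\right].$$
The first term in the bracket is nonnegative, by comparison of power series in $x$. The second is nonnegative because $1-\cos\eta\ge\eta^2/2-\eta^4/24$ and $\eta\tan(\eta/2)\ge\eta^2/2+\eta^4/24$. Now apply (17). ∎

**Lemma 9.** *We have $\kappa_1\ge0$.*

*Proof.* Write $G_K$ for $G$, now for any real $K$, and put $A_K(P)=\Re[(G_K'-G_K[P,\bar P])\bar G_K]$. The first factor does not depend on $K$, so $A_K$ is affine in $K$. Since $G_{-1}(z)=G_1(-z)$,
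$$A_K(P)=\tfrac{K+1}2A_1(P)+\tfrac{K-1}2A_1(-P).$$
By conjugation symmetry, it suffices to show $A_1(z)\ge0$ for $z=x+i\eta$ with $0<\eta<\pi$. The Cauchy–Riemann equations give
$$A_1=-\frac{(\Im G_1)^2}\eta\,\partial_\eta\Big(\frac{\eta\,\Re G_1}{\Im G_1}\Big).$$
From $2/G_1(z)=(1-e^{-z})/z=\int_0^1e^{-sz}ds$, we find
$$\frac{\eta\,\Re G_1}{\Im G_1}=x+e^{-x}\Big(\int_0^1e^{-sx}\frac{\sin s\eta}{\sin\eta}\,ds\Big)^{-1}.$$
For $0<s<1$, the ratio $\sin(s\eta)/\sin\eta$ increases on $(0,\pi)$, because $u\cot u$ decreases there. So the right side decreases in $\eta$, and $A_1\ge0$. ∎

The next proof counts zeros with the argument principle, in the manner of Petrov's work on elliptic integrals [11].

**Lemma 10.** *We have $\kappa_2>0$.*

*Proof.* We first claim that, for any real polynomial $q$ of degree at most three, $\chi-q$ has at most four zeros in $|\Im z|<\pi$, counted with multiplicity.

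Zeros persist under small perturbations. We may therefore assume that $\deg q=3$ and, after adjusting the constant term, that there is no zero on the boundary lines. On those lines $\chi$ is real, so $\Im(\chi-q)$ is a quadratic polynomial in $\Re z$. The argument of $\chi-q$ thus changes by at most $3\pi$ along each line. Its change along the vertical sides of a long rectangle tends to zero. So the number of zeros minus the number of poles is at most three. There is one pole, which proves the claim.

Let $\zeta=P+\alpha$, and let $q$ be the real polynomial of degree at most three that interpolates $\chi$ at $\zeta,\zeta,\bar\zeta,\bar\zeta$. By the claim, $\chi-q$ has no zero on $(0,\infty)$. It tends to $+\infty$ at $0^+$, so it is positive there.

The addition formula for $\coth$ gives $1/G(z)=-\chi[\alpha,z+\alpha]/(K^2-1)$. Therefore
$$-(K^2-1)\,\mathcal D(1/G)=\chi[\alpha,\zeta,\zeta,\bar\zeta,\bar\zeta]=\frac{\chi(\alpha)-q(\alpha)}{|P|^4}>0,$$
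and (17) concludes the proof. ∎

Only the sign of $\mathcal D\Gamma$ for $x>0$ remains. Indeed, for $x\le0$, Lemmas 8 and 9 already give $a(\hat k)\ge0$.

### 9.3. The real axis and failure above the threshold

For $x>0$, power series expansion gives
$$U=\sum_{j\ge2}\frac{(2j-2)x^{2j+1}}{(2j+1)!}>0,\qquad U'^2-UU''=\sum_{j\ge4}\frac{2^{2j-1}-8(j-1)^2}{(2j)!}x^{2j}>0.$$
So $R$ is strictly decreasing, with $R(x)\sim15/x$ at $0$. The left side $M(x)$ of (3) increases from $0$ to $\infty$. Hence $x_\alpha$ exists and is unique. Put $C^*=R(x_\alpha)=M(x_\alpha)$.

As $\alpha$ increases, $K$ decreases to $1$. So $x_\alpha$ increases and $C^*$ decreases. Equation (3) can be rewritten as
$$K\,U(x)=3(\cosh x-1)-x\sinh x.$$
At $K=1$ this is $(3-x)e^x=3+2x$, whose two sides cross between $2.14$ and $2.15$. This gives the stated limit of $C^*$, and the bound
$$C^*\le K(e^{2.15}-3.15)<5.44\,K.\tag{19}$$
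As $\alpha\to0$, we have $x_\alpha\to0$ and $2/\alpha\sim K\sim30/x_\alpha^3$. Hence $C^*\sim15/x_\alpha\sim15^{2/3}\alpha^{-1/3}$.

Direct differentiation gives $G''=U'/(\cosh x-1)^2$ and $G'''=-U/(\cosh x-1)^2$. Therefore
$$\Gamma'''(x)=\frac{U(x)\,(R(x)-C)}{(\cosh x-1)^2}.\tag{20}$$

If $C>C^*$, then $M(x_\alpha)<C$ and $\Gamma'''(x_\alpha)<0$. For small $\eta$, the point $P=x_\alpha-i\eta$ lies in $\Omega_c$ and has $a(\hat k)<0$ by (18). Taking $s$ large in (14) gives an $H$ with two atoms and a point where $h'<0$. At that point $t'>0$, since $t$ is a decreasing affine function of $h$.

### 9.4. No failure below the threshold

Let $C\le C^*$. Fix $P$ with $x>0$ and $M(P)<C$, and put $r=|P|$ and $q_j=4\pi^2j^2$. We show that $\mathcal D\Gamma\ge0$ by moving along the circle of radius $r$ toward the real axis.

**Step 1: a bound on $r$.** The product formulas for $\sinh$ and $\sin$ give
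$$\frac{\eta(\cosh x-\cos\eta)}{\sin\eta}=\frac{r^2}2\prod_{j\ge1}\frac{(1+r^2/q_j)^2-4\eta^2/q_j}{1-4\eta^2/q_j}\ge\frac{r^2}2\prod_{j\ge1}\Big(1+\frac{r^2}{q_j}\Big)^2=\cosh r-1.$$
By (16), $M(P)\ge K(\cosh r-1)$. By (19), $\cosh r<6.44$. Thus $r<2.56$, and in particular
$$r^2<q_1/6.\tag{21}$$

**Step 2: differentiation along the circle.** Let $\ell(z)=\Gamma(z)/z$. With $r$ fixed, regard $\Lambda=\ell[P,\bar P]$ as a function of $x\in[0,r]$. Since $\Im\ell(P)=(C-M)\Im y$,
$$\Lambda=(M-C)\,\frac{\sin\eta}{\eta(\cosh x-\cos\eta)}.\tag{22}$$
The chain rule and the Leibniz rule for divided differences give
$$\Lambda'=2\Re\,\ell[P,P,\bar P]+2x\,\mathcal D\ell=2\,\mathcal D\Gamma.$$
Put $e_j=q_j-r^2$ and $E_j=|P^2+q_j|^2=e_j^2+4q_jx^2$. The expansion $\chi(z)=2/z+\sum_j4z/(z^2+q_j)$ yields
$$\Lambda=K-\frac{2C}{r^2}+4\sum_{j\ge1}\frac{Ce_j+2q_jx}{E_j}.$$
Therefore
$$\frac{E_1\Lambda'}8=\sum_{j\ge1}q_jE_1\frac{e_j^2-4q_jx^2}{E_j^2}-4C\sum_{j\ge1}q_je_j\,\frac x{E_j}\,\frac{E_1}{E_j}.\tag{23}$$

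**Step 3: the expression (23) decreases in $x$ on $[0,r]$.** By (21),
$$e_j^2>\tfrac{25}{36}q_j^2>4q_jx^2,$$
so $x/E_j$ increases. The ratio $E_1/E_j$ is nondecreasing, because $q_1/e_1^2\ge q_j/e_j^2$. So the second sum increases.

Differentiate the first sum with respect to $x^2$. Since $E_1\le(q_1+r^2)^2$, the term $j=1$ contributes
$$-\frac{8q_1^2e_1^2}{E_1^2}\le-\frac{8(5/6)^2}{(7/6)^4}<-2.99.$$
For $j\ge2$, the factor $(e_j^2-4q_jx^2)/E_j^2$ is positive, decreasing and at most $1/e_j^2$. Also $e_j\ge\frac{23}{24}q_j$. These terms together contribute at most
$$4q_1\sum_{j\ge2}\frac{q_j}{e_j^2}\le4\Big(\frac{24}{23}\Big)^2\Big(\frac{\pi^2}6-1\Big)<2.81.$$
So the first sum decreases.

**Step 4: conclusion.** By Step 3, it is enough to find $x'\in[x,r]$ with $\Lambda'(x')\ge0$.

- If $r\le x_\alpha$, then $R(r)\ge C^*\ge C$. By (20), $\Lambda'(r)=\Gamma'''(r)/3\ge0$.
- If $r>x_\alpha$, then $M(r)>C^*\ge C$. By (22), $\Lambda(r)>0>\Lambda(x)$, and the mean value theorem provides $x'$.

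Thus $\mathcal D\Gamma\ge0$, and $a(\hat k)\ge0$ by (18). Together with Lemmas 8–10, this proves (2) on $\Omega_c$. By Theorem 3.1 the overlaps are ordered for every $H$. With Section 9.3, this gives $c^*(D_\alpha)=C^*/\alpha$. ∎
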